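\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dm}{d_{\max}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{Distributed State Estimation with a Growing Deep Neural Network for Uncertain Lipschitz Systems under Order-Optimal Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed state estimation is considered for a strongly connected sensor network that monitors a bounded trajectory of an unknown, locally Lipschitz system with a bounded disturbance. The outputs are noise-free and jointly have full rank. Zegers, Sun, Chowdhary, and Dixon obtained a uniformly ultimately bounded error for this problem on undirected graphs. We develop an event-triggered observer whose agents share a clock and append one block to a deep neural network after each event. If a gain exceeds a fixed multiple of the Lipschitz constant, and the disturbance and the trigger threshold tend to zero, then the error tends to zero. This holds for any prescribed minimum time between broadcasts and needs no excitation condition. We also determine the worst-case number of broadcasts required for a small accuracy $\varepsilon$ over a horizon $T\geq1$. For $1$-Lipschitz dynamics on $[-1,1]^n$ with $n\geq2$, a disturbance bound $\dm\leq1$, and at least one agent that does not measure the full state, this number is of order
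\[
T\Big/\ln\Big(1+\frac{\varepsilon}{\dm+\min\{\varepsilon^{1/2},(\varepsilon/T)^{1/(n+1)}\}}\Big).
\]
With a constant threshold, the observer attains this order without knowing $T$ or $\dm$. No deterministic protocol has a smaller order, whatever the size of its messages.
\end{abstract}

\section{Introduction}
A wireless sensor network consists of agents that each observe part of a physical process and exchange data over radio links. In distributed state estimation, every agent must recover the whole state of the process without a fusion center. Since transmissions consume energy and bandwidth, agents are often allowed to communicate only when a triggering condition is met \cite{ge}. An observer is then judged by the accuracy it attains and by the number of broadcasts it spends.

Strong guarantees are available when the model is known. In \cite{liu}, the authors developed an event-triggered distributed observer for linear systems with exponential convergence and positive minimum inter-event times. Results such as \cite{scheres} and \cite{petri} address known nonlinear systems whose sensors report to a single observer. The bit rate needed to estimate a known nonlinear system is related to its entropy in \cite{liberzon}.

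The closest work to ours is \cite{zegers}, where the dynamics are unknown. There, each agent approximates the vector field with a deep neural network (DNN) and broadcasts samples of its estimate, which its neighbors hold constant. Under a matrix inequality, \cite[Theorem 1]{zegers} shows that the error is uniformly ultimately bounded (UUB). The analysis treats the approximation error as a bounded perturbation, so the ultimate bound stays positive even without a disturbance. Learning is not shown to reduce the error or the communication, and the trade-off between the two is proposed there as future work. More recently, the authors in \cite{vu} developed distributed neural interval observers with UUB errors under continuous communication. The discrete-time estimator in \cite{wafi} communicates at every step and converges when the nonlinearity has a known regressor, there is no disturbance, and a prediction mismatch is square summable. Cooperative estimation with Gaussian process models is studied in \cite{coin}.

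Learning a model in order to communicate less is the idea of event-triggered learning, which was analyzed for linear Gaussian systems in \cite{solowjow}. Event-triggered collection of training data for nonlinear control appears in \cite{umlauft} and \cite{dai}. While these results show the value of learning, we are not aware of one that gives exact distributed reconstruction of an arbitrary Lipschitz system with a positive time between broadcasts, or that determines how many broadcasts a given accuracy requires.

Motivated by \cite{zegers} and \cite{solowjow}, we develop a different observer for the system and sensor model of \cite{zegers}. The graph may be directed, and the matrix inequality is replaced by a rank condition that every observer needs. There are three results.
\begin{enumerate}
\item Given a bound on the speed of the state, any accuracy can be reached in finite time. Under a gain condition, the ultimate bound is linear in the limiting threshold and the limiting disturbance size, with no approximation residual (Theorem \ref{thm:error}).
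\item Under the same gain condition, the number of events is bounded through the packing numbers of the trajectory (Theorem \ref{thm:count}). Without a disturbance, the error and the average broadcast rate can be driven to zero together (Corollary \ref{cor:both}).
\item If $n\geq2$ and some agent does not measure the full state, then the worst-case number of broadcasts is optimal among deterministic protocols up to a constant factor. The factor is uniform in the accuracy, the horizon, and the disturbance bound over the ranges given in the abstract (Theorem \ref{thm:minimax}).
\end{enumerate}
In exchange, the agents need a common clock, a bound on the graph diameter, a record of their recent outputs, and a DNN that grows with the number of events.

Several of the tools are borrowed. The DNN update is a recursive form of Lipschitz interpolation \cite{mcshane,milanese,calliess}. Bounding the mistakes of a learner by compactness or packing follows \cite{xie} and \cite{ho}. The lower bound averages over a hypercube of systems as in \cite{assouad}, and trajectories that sweep the state space are used for statistical lower bounds in \cite{schotz}. Two ingredients are specific to this work. The first is a distributed rule that finds one informative training point per event, although no agent need see the full state. The second is a family of systems whose differences in timing are invisible to a given sensor.

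Section \ref{sec:prelim} fixes the notation, and Sections \ref{sec:model} and \ref{sec:objective} state the problem. The observer is constructed in Section \ref{sec:observer} and analyzed in Section \ref{sec:stability}. Section \ref{sec:optimal} proves optimality, and Section \ref{sec:conclusion} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $[n]\triangleq\{1,\dots,n\}$. The $a^{\text{th}}$ component of $x\in\R^n$ is $x^a$, and $\norm{x}\triangleq\max_a|x^a|$. Matrix norms and Lipschitz constants refer to this norm. The $1$-norm and the Euclidean norm are $\norm{\cdot}_1$ and $\norm{\cdot}_2$. A power of two is a number $2^j$ with $j\in\Z$. The projection of $y\in\R$ onto a compact interval $\mathcal J$ is $\Pi_{\mathcal J}(y)$. Three standard facts are used.
\begin{itemize}
\item[(F1)] $\Pi_{\mathcal J}(y)$ lies between $y$ and any given point of $\mathcal J$.
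\item[(F2)] $\ln(1+cx)\leq c\ln(1+x)$ for $c\geq1$ and $x\geq0$.
\item[(F3)] A Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same Lipschitz constant and the same supremum norm. This follows by applying \cite{mcshane} to each component and truncating.
\end{itemize}

\subsection{Graphs}
Let $\mathcal G\triangleq(\mathcal V,\mathcal E)$ be a fixed directed graph with $\mathcal V\triangleq[N]$ and $N\geq2$. A broadcast of node $i$ reaches every $j$ with $(i,j)\in\mathcal E$. The graph is strongly connected if each node has a directed path to every other node. Its diameter is the largest length of a shortest such path.

\section{System Dynamics and Network Topology}\label{sec:model}
As in \cite{zegers}, the system and the output of agent $i\in\mathcal V$ are
\begin{equation}\label{eq:plant}
\dot x_0(t)=f(x_0(t))+d(t),\qquad y_i(t)=C_ix_0(t),
\end{equation}
where $x_0(t)\in\R^n$. The vector field $f$ and the disturbance $d$ are unknown, the matrices $C_i\in\R^{m\times n}$ are known, and agent $i$ measures $y_i$ continuously.

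\begin{assumption}\label{as:f}
The vector field $f:\R^n\to\R^n$ is locally Lipschitz.
\end{assumption}
\begin{assumption}\label{as:d}
The signal $d$ is continuous, and $\sup_{t\geq0}\norm{d(t)}\leq\dm$ for some $\dm\geq0$.
\end{assumption}
\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is strongly connected, and the agents know an integer upper bound $D$ on its diameter.
\end{assumption}
\begin{assumption}\label{as:compact}
There is a compact set $\mathcal D$ that contains $x_0(t)$ for all $t\geq0$.
\end{assumption}
\begin{assumption}\label{as:rank}
The outputs jointly have full rank, i.e., $\bigcap_{i\in\mathcal V}\ker C_i=\{0\}$.
\end{assumption}

By Assumptions \ref{as:f}, \ref{as:d}, and \ref{as:compact}, there are $\Lambda,V>0$ such that $f$ is $\Lambda$-Lipschitz on $\mathcal D$ and $\norm{\dot x_0(t)}\leq V$ for all $t\geq0$.

\begin{remark}
For a connected undirected graph with Laplacian $L$, \cite[Theorem 1]{zegers} requires a symmetric $K_1$ such that
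\[
\tfrac12(I_N\otimes K_1)C^\top C+\tfrac12C^\top C(I_N\otimes K_1)+L\otimes K_1\geq k_1I_{nN},
\]
where $C\triangleq\text{diag}(C_1,\dots,C_N)$ and $k_1>0$. This is feasible exactly when Assumption \ref{as:rank} holds. If $u\neq0$ lies in every $\ker C_i$, then the quadratic form on the left vanishes at $[u^\top,\dots,u^\top]^\top$. Otherwise, $C^\top C+L\otimes I_n$ is positive definite, and a large multiple of $I_n$ is a solution. No observer can dispense with Assumption \ref{as:rank}, since constant trajectories that differ by a multiple of such a $u$ have the same outputs.
\end{remark}

\section{Objective}\label{sec:objective}
Agent $i$ computes an estimate $\hat x_i(t)$, whose error is
\begin{equation}
e_i(t)\triangleq\hat x_i(t)-x_0(t).
\end{equation}
The first objective is an ultimate bound on $e_i$ that vanishes with the disturbance, while consecutive broadcasts of each agent are separated by a user-defined time $h>0$. The second objective is to maintain $\norm{e_i(t)}\leq\varepsilon$ with as few broadcasts as possible. In our design, the agents share a clock and broadcast only at times in $h\Z$, called slots. Messages arrive intact after a delay smaller than $h$, and computation time is neglected.

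\section{Observer Development}\label{sec:observer}
By Assumption \ref{as:rank}, $n$ linearly independent rows can be selected from $C_1,\dots,C_N$. Scale them to unit $1$-norm and stack them into $S\in\R^{n\times n}$. Then $\norm S=1$ and $\kappa\triangleq\norm{S^{-1}}\geq1$. Each component of $z\triangleq Sx_0$ is measured by a designated agent, called its owner, and
\begin{equation}\label{eq:z}
\dot z=g(z)+Sd,\qquad g(z)\triangleq Sf(S^{-1}z).
\end{equation}
The map $g$ is $\kappa\Lambda$-Lipschitz on $S\mathcal D$, and $\norm{\dot z}\leq V$.

The design parameters are the slot length $h$, a gain $\lambda>0$, and a continuous nonincreasing threshold $\theta:[0,\infty)\to(0,\infty)$. Let $\Delta\triangleq(3D+1)h$. The agents generate common event-times $t_k\in h\Z$ and common models $\hat g_k:\R^n\to\R^n$, starting from $t_0\triangleq0$ and $\hat g_0\triangleq0$. The $k^{\text{th}}$ predictor and its error are defined for $t\geq t_k$ by
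\begin{equation}\label{eq:predictor}
\dot p_k=\hat g_k(p_k),\qquad p_k(t_k)=z(t_k),\qquad\tilde z_k\triangleq z-p_k.
\end{equation}
The estimate of agent $i$ is zero on $[0,\Delta)$ and
\begin{equation}\label{eq:estimate}
\hat x_i(t)\triangleq S^{-1}p_k(t),\qquad t\in[t_k+\Delta,t_{k+1}+\Delta).
\end{equation}
The event-trigger mechanism is
\begin{equation}\label{eq:trigger}
t_{k+1}\triangleq\min\big\{t\in h\Z:\ t\geq t_k+\Delta\ \text{ and }\ \norm{\tilde z_k(s)}\geq\theta(s)\text{ for some }s\in[t_k,t+h]\big\},
\end{equation}
with $\min\emptyset\triangleq\infty$. The event is detected at time $t_{k+1}+h$ and is dated one slot earlier. This backdating places the slot before detection at the start of the next prediction interval, which is needed for convergence.

If $t_{k+1}<\infty$, one training pair is extracted from $\mathcal I_k\triangleq[t_k,t_{k+1}+h]$. The state at the event may be a poor training point, since the prediction error may have arisen much earlier and then been amplified. To discount this amplification, let
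\begin{equation}\label{eq:score}
\varphi_k(t)\triangleq\ee^{\lambda(t-t_k+h)}-1,\qquad M_k\triangleq\max_{t\in\mathcal I_k}\frac{\norm{\tilde z_k(t)}}{\varphi_k(t)},
\end{equation}
and let $s_k$ be the earliest maximizer. Since $M_k>0$ and $\tilde z_k(t_k)=0$, we have $s_k>t_k$. The training pair is
\begin{equation}\label{eq:pair}
\xi_k\triangleq z(s_k),\qquad v_k\triangleq\frac{z(s_k)-z(s_k')}{s_k-s_k'},\qquad\text{where } s_k'\triangleq\max\Big\{t_k,\,s_k-\frac h{k+1}\Big\}.
\end{equation}
For each $a\in[n]$ and $x\in\R^n$, the update law is
\begin{equation}\label{eq:update}
\hat g_{k+1}^a(x)\triangleq\max\Big\{v_k^a-\lambda\norm{x-\xi_k},\ \min\big\{\hat g_k^a(x),\ v_k^a+\lambda\norm{x-\xi_k}\big\}\Big\}.
\end{equation}
Equivalently, $\hat g_k^a(x)$ is projected onto the interval $\mathcal J_k^a(x)$ with center $v_k^a$ and radius $\lambda\norm{x-\xi_k}$. Maxima, minima, and $\norm\cdot$ are compositions of affine maps and rectified linear units. Hence, $\hat g_k$ is a DNN with $k$ blocks of $O(n)$ units, each of which also receives the input $x$. Earlier blocks are never retrained.

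The data in \eqref{eq:predictor}--\eqref{eq:update} are shared by flooding. The originator of an item broadcasts it, and every other agent relays it once, in the slot after the one in which it was first sent to that agent. An item therefore reaches all agents within $D$ slots. Round $0$ floods the components of $z(0)$. Round $k+1$ starts at $t_{k+1}+h$ and has three phases of $D$ slots each. Items are not relayed after their phase ends.
\begin{enumerate}
\item Each owner evaluates the condition in \eqref{eq:trigger} for its own components, using its recorded output. If the condition holds for a slot $t$, and the owner has not yet sent or received an alarm in this round, it floods an alarm with stamp $t$ at time $t+h$. The smallest stamp is $t_{k+1}$, and it reaches everyone before $t_{k+1}+(D+1)h$. Each agent ends the phase $(D+1)h$ after the smallest stamp it knows, so all agents end it together.
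\item The owner of component $a$ floods one item containing $z^a(t_{k+1})$, the maximum of $|\tilde z_k^a|/\varphi_k$ over $\mathcal I_k$, and the earliest maximizer. Every agent then knows $z(t_{k+1})$ and $s_k$.
\item The owner of component $a$ floods $(\xi_k^a,v_k^a)$.
\end{enumerate}
By time $t_{k+1}+\Delta$, every agent can compute $\hat g_{k+1}$ and $p_{k+1}$, so the observer is causal and distributed. Items sent by an agent in the same slot form one broadcast. A round has at most $3n$ items, each with at most three real numbers and a label. Hence, with
\[
K(T)\triangleq\#\{k\geq1:t_k+h\leq T\},
\]
each agent makes at most $3n(K(T)+1)$ broadcasts during $[0,T]$, and they are at least $h$ apart.

\section{Stability Analysis}\label{sec:stability}
The analysis uses the quantities
\[
\iota_k\triangleq\norm{v_k-\hat g_k(\xi_k)},\qquad\nu_j\triangleq\sup_{t\geq t_j}\norm{d(t)}+\frac{\lambda Vh}{2(j+1)},\qquad d_\infty\triangleq\limsup_{t\to\infty}\norm{d(t)},\qquad\theta_\infty\triangleq\lim_{t\to\infty}\theta(t).
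\]
The innovation $\iota_k$ is the error of the current DNN on the new training pair, and $\nu_j$ is nonincreasing in $j$. The first lemma shows that innovations are small near earlier training points. The second shows that a large weighted prediction error forces a large innovation. Both concern indices for which the objects involved are defined.

\begin{lemma}\label{lem:dnn}
Let Assumptions \ref{as:f}--\ref{as:rank} hold.
\begin{itemize}
\item[(a)] Each $\hat g_k$ is $\lambda$-Lipschitz and satisfies $\norm{\hat g_k(x)}\leq V$ for all $x$. In particular, \eqref{eq:predictor} has a unique global solution.
\item[(b)] $\norm{\hat g_{k+1}(x)-\hat g_k(x)}\leq\iota_k$ for all $x$.
\item[(c)] If $\lambda\geq\kappa\Lambda$, then $\iota_k\leq2\lambda\norm{\xi_k-\xi_j}+2\nu_j$ for all $j<k$.
\end{itemize}
\end{lemma}
\begin{proof}
Maxima and minima of $\lambda$-Lipschitz functions are $\lambda$-Lipschitz. By (F1), $\hat g_{k+1}^a(x)$ lies between $\hat g_k^a(x)$ and $v_k^a$, and $\norm{v_k}\leq V$. Thus, (a) follows by induction. By (a), $|\hat g_k^a(x)-v_k^a|\leq\iota_k+\lambda\norm{x-\xi_k}$. Hence, $\hat g_k^a(x)$ is within $\iota_k$ of $\mathcal J_k^a(x)$, which gives (b).

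For (c), note that $v_l$ is the mean of $g(z(t))+Sd(t)$ over $[s_l',s_l]$, where $\norm{z(t)-\xi_l}\leq V(s_l-t)$. Since $g$ is $\lambda$-Lipschitz on $S\mathcal D$,
\begin{equation}\label{eq:label}
\norm{v_l-g(\xi_l)}\leq\nu_l\leq\nu_j,\qquad l\geq j.
\end{equation}
Fix $a\in[n]$ and let $y\triangleq g^a(\xi_k)$. By \eqref{eq:label}, each interval $\mathcal J_l^a(\xi_k)$ with $l\geq j$ contains a point within $\nu_j$ of $y$. Since $\hat g_{j+1}^a(\xi_k)\in\mathcal J_j^a(\xi_k)$, the bound
\[
|\hat g_l^a(\xi_k)-y|\leq2\lambda\norm{\xi_k-\xi_j}+\nu_j
\]
holds for $l=j+1$. By (F1), $|\hat g_{l+1}^a(\xi_k)-y|\leq\max\{|\hat g_l^a(\xi_k)-y|,\nu_j\}$ for $l\geq j$, so the bound persists up to $l=k$. Adding $|v_k^a-y|\leq\nu_j$ yields (c).
\end{proof}

\begin{lemma}\label{lem:witness}
Under Assumptions \ref{as:f}--\ref{as:rank}, $M_k\leq\dfrac{\iota_k}\lambda+\dfrac{Vh}{2(k+1)}$.
\end{lemma}
\begin{proof}
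On $\mathcal I_k$, we have $\norm{\tilde z_k}\leq M_k\varphi_k$, with equality at $s_k$. Since $\dot\varphi_k=\lambda(\varphi_k+1)$,
\[
\norm{\tilde z_k(s_k)-\tilde z_k(s_k')}\geq M_k\big(\varphi_k(s_k)-\varphi_k(s_k')\big)\geq\int_{s_k'}^{s_k}\big(\lambda M_k+\lambda\norm{\tilde z_k(t)}\big)dt.
\]
By \eqref{eq:predictor} and \eqref{eq:pair}, the difference $\tilde z_k(s_k)-\tilde z_k(s_k')$ is the integral of $v_k-\hat g_k(p_k(t))$ over $[s_k',s_k]$. Using Lemma \ref{lem:dnn}(a) and $\norm{\xi_k-p_k(t)}\leq V(s_k-t)+\norm{\tilde z_k(t)}$,
\[
\norm{\tilde z_k(s_k)-\tilde z_k(s_k')}\leq\int_{s_k'}^{s_k}\big(\iota_k+\lambda V(s_k-t)+\lambda\norm{\tilde z_k(t)}\big)dt.
\]
The integrals of $\norm{\tilde z_k}$ cancel when the two bounds are compared. Dividing by $\lambda(s_k-s_k')$ and using $s_k-s_k'\leq h/(k+1)$ gives the result.
\end{proof}

Given $r>0$ and an integer $j_0\geq0$, call an index $k\geq j_0$ \emph{novel} if $\norm{\xi_k-\xi_j}>r$ for all $j$ with $j_0\leq j<k$. Since $\norm S=1$, the states $x_0(s_k)$ at novel indices are pairwise more than $r$ apart. If $\lambda\geq\kappa\Lambda$, then Lemma \ref{lem:dnn}(c) gives
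\begin{equation}\label{eq:familiar}
\iota_k\leq2\lambda r+2\nu_{j_0}\qquad\text{for every $k\geq j_0$ that is not novel.}
\end{equation}

\begin{theorem}\label{thm:error}
Let Assumptions \ref{as:f}--\ref{as:rank} hold, and let $h,\lambda>0$. The observer in \eqref{eq:predictor}--\eqref{eq:update} ensures that
\begin{equation}\label{eq:uniform}
\norm{e_i(t)}\leq\kappa\big(\max\{\theta(0),2V\Delta\}+2V\Delta\big)
\end{equation}
for all $t\geq\Delta$ and $i\in\mathcal V$. If, in addition, $\lambda\geq\kappa\Lambda$, then
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}\norm{e_i(t)}\leq\kappa\,\ee^{3\lambda\Delta}\big(\theta_\infty+12\Delta d_\infty\big).
\end{equation}
In particular, if $\lambda\geq\kappa\Lambda$, $\theta(t)\to0$, and $d(t)\to0$, then $e_i(t)\to0$ for every $h>0$.
\end{theorem}
\begin{proof}
The minimality in \eqref{eq:trigger} implies that, for each $k$,
\begin{equation}\label{eq:dichotomy}
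t_{k+1}=t_k+\Delta\qquad\text{or}\qquad\norm{\tilde z_k(t)}<\theta(t)\ \text{ for all finite }t\in[t_k,t_{k+1}].
\end{equation}
By Lemma \ref{lem:dnn}(a), $\tilde z_k$ is $2V$-Lipschitz in time, and it vanishes at $t_k$. Hence, $\norm{\tilde z_k}\leq\max\{\theta(0),2V\Delta\}$ on $[t_k,t_{k+1}]$, and it grows by at most $2V\Delta$ during the next $\Delta$ time units. Since $e_i=-S^{-1}\tilde z_k$ on the interval in \eqref{eq:estimate}, \eqref{eq:uniform} follows.

Now let $\lambda\geq\kappa\Lambda$. If there are finitely many events, then \eqref{eq:ultimate} follows from \eqref{eq:dichotomy}. Suppose there are infinitely many, so that $t_k\to\infty$ and $\nu_j\to d_\infty$. For fixed $r$ and $j_0$, only finitely many indices are novel because $\mathcal D$ is compact. Thus, \eqref{eq:familiar} holds for all large $k$. Letting $r\to0$ and $j_0\to\infty$, and then using Lemma \ref{lem:witness}, yields
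\begin{equation}\label{eq:limits}
\limsup_{k\to\infty}\iota_k\leq2d_\infty,\qquad\limsup_{k\to\infty}M_k\leq\frac{2d_\infty}\lambda.
\end{equation}
Let $E\triangleq\ee^{2\lambda\Delta}-1$. Since $[t_k,t_k+\Delta]\subset\mathcal I_k$ and $h\leq\Delta$, \eqref{eq:score} gives
\begin{equation}\label{eq:early}
\norm{\tilde z_k(t)}\leq EM_k,\qquad t\in[t_k,t_k+\Delta].
\end{equation}
By \eqref{eq:dichotomy} and \eqref{eq:early}, $\norm{\tilde z_k}\leq\theta(t_k)+EM_k$ on $[t_k,t_{k+1}]$.

On $[t_{k+1},t_{k+1}+\Delta]$, the agents still use $p_k$, which we compare with $p_{k+1}$. Their difference at $t_{k+1}$ is $\tilde z_k(t_{k+1})$, and Lemma \ref{lem:dnn}(a) and (b) give $\norm{\dot p_{k+1}-\dot p_k}\leq\lambda\norm{p_{k+1}-p_k}+\iota_k$. Write $\tilde z_k=(p_{k+1}-p_k)+\tilde z_{k+1}$. Applying Gr\"onwall's inequality to the first term and \eqref{eq:early} to the second yields
\[
\norm{\tilde z_k(t)}\leq\ee^{\lambda\Delta}\big(\theta(t_k)+EM_k\big)+\frac{E\iota_k}\lambda+EM_{k+1}.
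\]
This bound therefore holds on all of $[t_k,t_{k+1}+\Delta]$. By \eqref{eq:limits}, its limit superior is at most $\ee^{\lambda\Delta}(\theta_\infty+6Ed_\infty/\lambda)$. Substituting $E\leq2\lambda\Delta\ee^{2\lambda\Delta}$ proves \eqref{eq:ultimate}.
\end{proof}

\begin{remark}
If $V$ and $\dm$ are known but $\Lambda$ is not, the gain can be adapted in the manner of \cite{calliess}. Let $\bar\nu_j\triangleq\dm+\lambda Vh/(2(j+1))$. After receiving the $k^{\text{th}}$ pair, the agents double $\lambda$ until $\norm{v_k-v_j}\leq\lambda\norm{\xi_k-\xi_j}+\bar\nu_k+\bar\nu_j$ for all $j<k$. By \eqref{eq:label}, this test is always passed once $\lambda\geq\kappa\Lambda$, so $\lambda$ is eventually constant. For the final gain, the map with components $\bar g^a(x)\triangleq\inf_j(v_j^a+\bar\nu_j+\lambda\norm{x-\xi_j})$ is $\lambda$-Lipschitz and satisfies $\norm{v_j-\bar g(\xi_j)}\leq\bar\nu_j$. It can replace $g$ from \eqref{eq:label} onward for all indices after the last doubling. Hence, \eqref{eq:ultimate} holds with the final gain and with $\dm$ in place of $d_\infty$.
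\end{remark}

To count the events, let $P_T(r)$ be the largest number of points of $x_0([0,T])$ that are pairwise more than $r$ apart. Such points are visited at times more than $r/V$ apart, and the cubes of side $r$ centered at them are disjoint. Hence, if $\mathcal D$ lies in a cube of side $2R$, then
\begin{equation}\label{eq:packing}
P_T(r)\leq\min\big\{1+VT/r,\ (1+2R/r)^n\big\}.
\end{equation}

\begin{theorem}\label{thm:count}
Let Assumptions \ref{as:f}--\ref{as:rank} hold, and let $\lambda\geq\kappa\Lambda$. For all $T,r>0$, the number of events generated by \eqref{eq:trigger} satisfies
\begin{equation}\label{eq:count}
K(T)\leq P_T(r)+\frac{Vh}r+\frac{2\lambda T}{\ln\Big(1+\dfrac{\theta(T)}{4r+2\dm/\lambda}\Big)}.
\end{equation}
Moreover, if $\theta_\infty>0$ and $d(t)\to0$, then either there are finitely many events or $t_{k+1}-t_k\to\infty$.
\end{theorem}
\begin{proof}
If $t_{k+1}<\infty$, then $\norm{\tilde z_k(s)}\geq\theta(s)$ for some $s\in\mathcal I_k$. Since $2h\leq\Delta\leq t_{k+1}-t_k$, \eqref{eq:score} implies
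\begin{equation}\label{eq:interevent}
\theta(t_{k+1}+h)\leq M_k\big(\ee^{2\lambda(t_{k+1}-t_k)}-1\big).
\end{equation}
The last assertion follows from \eqref{eq:limits} and \eqref{eq:interevent}.

Let $j_0\triangleq\lfloor Vh/r\rfloor$, and consider the indices $0\leq k<K(T)$, for which $\mathcal I_k\subset[0,T]$. At most $Vh/r$ of them are smaller than $j_0$, and at most $P_T(r)$ are novel. For each remaining index, Lemma \ref{lem:witness} and \eqref{eq:familiar} give
\[
M_k\leq2r+\frac{2\dm}\lambda+\frac{3Vh}{2(j_0+1)}\leq4r+\frac{2\dm}\lambda.
\]
By \eqref{eq:interevent}, $2\lambda(t_{k+1}-t_k)$ is then at least the logarithm in \eqref{eq:count}. The lengths $t_{k+1}-t_k$ sum to at most $T$, so the number of remaining indices is bounded by the last term of \eqref{eq:count}.
\end{proof}

\begin{corollary}\label{cor:both}
Let Assumptions \ref{as:f}--\ref{as:rank} hold with $d\equiv0$, let $\lambda\geq\kappa\Lambda$, and let $\theta(t)=\theta(0)(1+t)^{-\beta}$ with $0<\beta<1/n$. Then, for every $h>0$, $e_i(t)\to0$ and each agent makes $O(T/\ln T)$ broadcasts during $[0,T]$ as $T\to\infty$.
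\end{corollary}
\begin{proof}
Convergence follows from Theorem \ref{thm:error}. Take $r=T^{-\beta'}$ with $\beta<\beta'<1/n$ in \eqref{eq:count}. By \eqref{eq:packing}, the first two terms are $O(T^{n\beta'})$, and the logarithm is $(\beta'-\beta)\ln T+O(1)$.
\end{proof}

\begin{remark}\label{rem:zoh}
The observer of \cite{zegers} cannot have a vanishing broadcast rate in general. In the notation of that paper, let $e_1$ and $e_2$ be the stacked estimation and hold errors, and let $B\triangleq(2\widetilde W_{\max}+2\bar\delta/\alpha)^{1/2}$ be the ultimate bound on $\norm{e_1}_2$. Summing the triggering conditions over the agents gives $\frac{k_2}2\norm{e_2}_2^2\leq\frac{k_2}4(\norm{e_1}_2+\norm{e_2}_2)^2+\epsilon$, where $2\epsilon/k_2\leq B^2$. Hence, $\limsup\norm{e_2}_2\leq(3+2\sqrt2)B$, and each held value is eventually within $7B$ of $x_0(t)$. On a fixed circular orbit with $d\equiv0$ and small $B$, every agent must therefore keep broadcasting at a rate of order at least $1/B$, however well its DNN is trained.
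\end{remark}

\section{Optimality Results}\label{sec:optimal}
For $\dm\in[0,1]$, let $\Sigma(\dm)$ be the set of systems \eqref{eq:plant}, with their initial states, for which $f$ is $1$-Lipschitz, Assumption \ref{as:d} holds, and $x_0(t)\in[-1,1]^n$ for all $t\geq0$. A Lipschitz constant $\Lambda$ and a cube of side $2R$ reduce to this case when $(\varepsilon,T,\dm)$ is replaced by $(\varepsilon/R,\Lambda T,\dm/(\Lambda R))$.

A \emph{protocol} is any deterministic rule by which each agent chooses its broadcasts and its estimate from its own output and the messages it has received so far, including their arrival times. It must be well posed, in the sense that the run on $[0,t]$ is determined by $x_0$ on $[0,t]$. Messages arrive instantly and may have any size, and the rule may depend on $\varepsilon$, $T$, and $\dm$. A protocol is \emph{admissible} if $\norm{e_i(t)}\leq\varepsilon$ for all $i\in\mathcal V$, all $t\in[T/2,T]$, and all systems in $\Sigma(\dm)$. Thus, half of the horizon is allowed as a transient. Let $B^\star$ be the infimum, over admissible protocols, of the worst-case total number of broadcasts during $[0,T]$. Define
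\begin{equation}\label{eq:law}
\eta_0\triangleq\min\big\{\varepsilon^{1/2},(\varepsilon/T)^{1/(n+1)}\big\},\qquad\mathcal K\triangleq\frac T{\ln\big(1+\varepsilon/(\dm+\eta_0)\big)}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $n\geq2$, let Assumptions \ref{as:graph} and \ref{as:rank} hold, and suppose $\ker C_i\neq\{0\}$ for some $i\in\mathcal V$. There are constants $\varepsilon_0,c_1,c_2>0$, depending only on $C_1,\dots,C_N$, such that
\[
c_1\mathcal K\leq B^\star\leq c_2\mathcal K
\]
for all $\varepsilon\in(0,\varepsilon_0]$, $T\geq1$, and $\dm\in[0,1]$. The upper bound is attained by the observer in \eqref{eq:predictor}--\eqref{eq:update} with $\lambda=\kappa$, $\theta\equiv\varepsilon/(2\kappa)$, and $h$ such that $\Delta=\varepsilon/(16\kappa)$. This design does not depend on $T$ or $\dm$, and it ensures $\norm{e_j(t)}\leq\varepsilon$ for all $j\in\mathcal V$ and $t\geq\Delta$.
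\end{theorem}
\begin{proof}
Take $\varepsilon_0\leq1/64$, so that $\eta_0\leq1/8$. Since $\ln(1+x)\leq x$,
\begin{equation}\label{eq:Klarge}
\mathcal K\geq T\eta_0/\varepsilon=\min\big\{T\varepsilon^{-1/2},(T/\varepsilon)^{n/(n+1)}\big\}\geq\varepsilon^{-1/2}.
\end{equation}

\emph{Step 1: The upper bound.}
For a system in $\Sigma(\dm)$, any two values of $\dot x_0$ differ by at most $2+2\dm\leq4$, and the time average of $\dot x_0$ tends to zero. Hence, we may take $V=4$, and \eqref{eq:uniform} gives the stated accuracy. Since $\Delta\leq T/2$, the observer is admissible.

Apply Theorem \ref{thm:count} with $r=\eta_0$. By \eqref{eq:packing} and $Vh\leq1$, the first two terms of \eqref{eq:count} sum to at most $(3^n+1)\min\{T/\eta_0,\eta_0^{-n}\}$. One of the two entries of this minimum equals $T\eta_0/\varepsilon$, which is at most $\mathcal K$. By (F2) with $c=8\kappa$, the last term of \eqref{eq:count} is at most $16\kappa^2\mathcal K$. Since $\mathcal K\geq1$, the network makes at most $3nN(3^n+2+16\kappa^2)\mathcal K$ broadcasts.

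For the lower bound, the state is made to run along a track divided into cells. In each cell, it is slightly faster in either the first half or the second half. Where the track is parallel to $\ker C_i$, agent $i$ cannot tell which.

\emph{Step 2: The tube.}
Let $\mathbb M\triangleq(\R/2\Z)\times[0,1]^{n-1}$, with distance equal to the distance on the circle plus the $1$-norm distance on the cube. Choose a smooth, regular, simple closed planar curve in $(-\frac12,\frac12)^n$, parameterized by $\R/2\Z$, whose velocity on $[0,1]$ is a constant nonzero vector $u\in\ker C_i$. Note that $\norm u\leq1$. Thicken the curve slightly along its unit normal in the plane and along $n-2$ constant directions orthogonal to the plane. By the tubular neighborhood theorem, this gives a smooth embedding $\Psi:\mathbb M\to[-\frac12,\frac12]^n$ with
\begin{equation}\label{eq:straight}
\Psi(\sigma,q)=\Psi(0,q)+\sigma u,\qquad\sigma\in[0,1].
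\end{equation}
By compactness, $\Psi^{-1}$ is Lipschitz on the image, and the Jacobian $\Psi'$ is bounded and Lipschitz. Also fix a smooth $\psi:[0,2]\to[0,1]$ that equals $0$ on $[0,1]$ and equals $1$ near $2$. Below, $c$ denotes positive constants that depend only on $\Psi$ and $\psi$.

\emph{Step 3: The cells.}
Let $\zeta$ be the power of two with $9\varepsilon\leq\zeta\norm u<18\varepsilon$, and reduce $\varepsilon_0$ so that $\zeta\leq1/8$. Let $\eta\leq1/8$ be a power of two and let $\mu\in(0,1]$, both to be chosen later. Set
\[
b\triangleq4\max\{\eta,\zeta\},\qquad w\triangleq\eta\max\{1,\eta/\zeta\}.
\]
Then $1/(2b)$ is an integer and $b/w=4\zeta/\eta$. Define $b$-periodic functions by
\[
G(\sigma)\triangleq w+|\sigma-b/2|,\qquad H(\sigma)\triangleq\min\{\eta,\sigma,b-\sigma\},\qquad\sigma\in[0,b].
\]
Cell $l\in\Z$ is the interval $[2bl,2b(l+1)]$. For $\omega\in\{0,1\}^{\Z}$, let $H_\omega$ equal $H$ on the first half of cell $l$ if $\omega_l=0$, equal $H$ on the second half if $\omega_l=1$, and vanish on the other half. Both $G$ and $H_\omega$ are $1$-Lipschitz, $0\leq H_\omega\leq\eta$, and
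\begin{equation}\label{eq:speed}
G+H_\omega\leq w+b/2\leq\bar w\triangleq3\max\{\eta,\zeta\}^2/\zeta.
\end{equation}
Let $\sigma_\omega$ solve $\dot\sigma=\mu(G(\sigma)+H_\omega(\sigma))$ with $\sigma_\omega(T/2)=0$. For every $\omega$, each cell is crossed in the same time
\begin{equation}\label{eq:tau}
\tau\triangleq\frac1\mu\int_0^b\Big(\frac1G+\frac1{G+H}\Big)d\sigma\leq\frac4\mu\ln\Big(1+\frac{2\zeta}\eta\Big).
\end{equation}
Thus, cell $l$ is crossed during the window $\mathcal W_l\triangleq(T/2+l\tau,\,T/2+(l+1)\tau]$.

Suppose $\omega_l=0$ and $\omega_l'=1$. When $\sigma_\omega$ reaches the midpoint of cell $l$, $\sigma_{\omega'}$ lags behind it by a distance $\rho$ that satisfies
\[
\int_{b-\rho}^b\frac{d\sigma}G=\int_0^b\frac{H}{G(G+H)}\,d\sigma\geq\frac{\eta^2}{3w^2}.
\]
The inequality holds because $H=\eta\leq w$ and $G\leq2w$ when $|\sigma-b/2|\leq\eta$. If $\rho<b/4$, then $G\geq w+b/4$ on $[b-\rho,b]$, so $\rho\geq(w+b/4)\eta^2/(3w^2)$. This is at least $b/12=\zeta/3$ when $\eta\leq\zeta$, and at least $\eta^2/(3w)=\zeta/3$ when $\eta>\zeta$. Since $b/4\geq\zeta$, in all cases
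\begin{equation}\label{eq:lag}
\rho\norm u\geq\zeta\norm u/3\geq3\varepsilon.
\end{equation}

\emph{Step 4: Counting broadcasts.}
Let $Q$ be a function with values in $[0,1]^{n-1}$ that is constant on each interval $[2j,2j+1]$, $j\in\Z$, of its domain. Let $\gamma(\sigma)\triangleq(\sigma\bmod2,Q(\sigma))$ and $x_\omega(t)\triangleq\Psi(\gamma(\sigma_\omega(t)))$. Suppose that every $x_\omega$ agrees on $[0,T]$ with a trajectory in $\Sigma(\dm)$. We claim that
\begin{equation}\label{eq:generic}
B^\star\geq\frac{\mu T}{32\ln(1+2\zeta/\eta)}-1.
\end{equation}
Let $\mathcal A$ be the set of indices $0\leq l<\lfloor T/(2\tau)\rfloor$ whose cells lie in $[0,1]+2\Z$. The cells tile each interval between consecutive integers, so $|\mathcal A|\geq\frac12\lfloor T/(2\tau)\rfloor$. Consider the sequences $\omega$ that vanish outside $\mathcal A$, and let two of them, $\omega$ and $\omega'$, differ only at $l\in\mathcal A$.

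The two trajectories coincide outside $\mathcal W_l$, so the two runs of an admissible protocol coincide before $\mathcal W_l$. By \eqref{eq:straight}, $x_\omega-x_{\omega'}$ is a multiple of $u$ on $\mathcal W_l$, so $y_i$ is the same in both runs. If neither run had a broadcast in $\mathcal W_l$, then $\hat x_i$ would also be the same on $\mathcal W_l\subset[T/2,T]$. This contradicts admissibility, since by \eqref{eq:lag} the states differ by at least $3\varepsilon$ at some time in $\mathcal W_l$. Hence, for each $l\in\mathcal A$, at least half of the sequences cause a broadcast in $\mathcal W_l$. By averaging, some sequence causes at least $|\mathcal A|/2\geq T/(8\tau)-1$ broadcasts. Using \eqref{eq:tau} proves \eqref{eq:generic}.

\emph{Step 5: Realization by an unknown vector field.}
Let $\eta$ be the largest power of two not exceeding $\min\{\eta_0,\eta_0^3/\zeta^2\}$. Since $\eta^2\leq\varepsilon\leq\zeta/9$ and $\zeta\leq1/8$, we have $\bar w\leq1$. Since $n\geq2$,
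\[
\eta^{n-1}\max\{\eta,\zeta\}^2\leq\eta_0^{n+1}\leq\varepsilon/T.
\]
Hence, $T\bar w\leq\eta^{1-n}$. With the integer $J\triangleq\eta^{1-n}/2$, it follows from \eqref{eq:speed} that $|\sigma_\omega(t)|\leq J$ on $[0,T]$.

The grid $(\eta\Z)^{n-1}\cap[0,1]^{n-1}$ has at least $2J+1$ points. Sweeping it back and forth gives distinct points $q_{-J},\dots,q_J$ such that consecutive points are joined by a grid edge. Define $Q$ on $[-2J,2J]$ by
\[
Q(2j+s)\triangleq q_j+\psi(s)(q_{j+1}-q_j),\qquad s\in[0,2],\quad-J\leq j<J.
\]
Then $Q$ is smooth, and $\norm{Q'}_1+\norm{Q''}_1\leq c\eta$. Moreover,
\begin{equation}\label{eq:lanes}
\norm{Q(\sigma+2j)-Q(\sigma)}_1\geq\eta
\end{equation}
for every integer $j\neq0$ for which both values are defined. Indeed, the two points are distinct grid points, or they lie at the same fraction of two different edges of the path. For consecutive edges, their distance is exactly $\eta$, because the path does not backtrack. Other pairs of edges are disjoint and hence at least $\eta$ apart.

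Let $\sigma,\sigma'\in[-J,J]$, and let $\delta$ be the distance between $\gamma(\sigma)$ and $\gamma(\sigma')$. Write $\sigma'=\sigma+2j+s$ with $j\in\Z$ and $|s|\leq\min\{1,\delta\}$. If $j=0$, then $|\sigma-\sigma'|\leq\delta$. If $j\neq0$, then $|\sigma+2j|\leq J+1\leq2J$, and \eqref{eq:lanes} gives $\eta\leq\delta+c\eta|s|\leq c\delta$. The functions $H_\omega$ and $Q'$ are $c$-Lipschitz and bounded by $c\eta$. In either case, their values at $\sigma$ and $\sigma'$ therefore differ by at most $c\delta$. The same is true of $G$, which is $1$-Lipschitz and $2$-periodic. Since $G+H_\omega\leq1$, the formula
\begin{equation}\label{eq:field}
F\big(\Psi(\gamma(\sigma))\big)\triangleq\big(G(\sigma)+H_\omega(\sigma)\big)\,\Psi'(\gamma(\sigma))\begin{bmatrix}1\\Q'(\sigma)\end{bmatrix},\qquad|\sigma|\leq J,
\end{equation}
defines a map on the track that is bounded by $c_3$ and is $c_3$-Lipschitz. Here, $c_3\geq\max\{1,\sup\norm{\Psi'}\}$ depends only on $\Psi$ and $\psi$.

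Extend $F$ to $\R^n$ by (F3), and set
\[
\mu\triangleq\frac1{3c_3},\qquad f(x)\triangleq\mu\,\Pi_{[0,1]}(2-2\norm x)\,F(x).
\]
Then $f$ is $1$-Lipschitz, equals $\mu F$ on the track, and vanishes when $\norm x\geq1$. Thus, $x_\omega$ solves $\dot x=f(x)$ on $[0,T]$, and its continuation never leaves $[-1,1]^n$. Step 4 applies with $d\equiv0$. With $X\triangleq\zeta/\eta_0$, the choice of $\eta$ gives $1+2\zeta/\eta\leq1+4\max\{X,X^3\}\leq(1+X)^4$. Therefore,
\begin{equation}\label{eq:lowerf}
B^\star\geq\frac{\mu T}{128\ln(1+\zeta/\eta_0)}-1.
\end{equation}

\emph{Step 6: Realization by a disturbance.}
Suppose $0<\dm\leq\zeta$. Let $\eta$ be the largest power of two not exceeding $\dm$, and let $Q\equiv0$ on $\R$. Then $\bar w\leq1$. Build $f$ as in Step 5 from the map $\Psi(\sigma,0)\mapsto G(\sigma)\partial_\sigma\Psi(\sigma,0)$ on the closed curve, taking $c_3$ large enough to cover this map as well. Set
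\[
d(t)\triangleq\mu H_\omega(\sigma_\omega(t))\,\partial_\sigma\Psi(\sigma_\omega(t),0).
\]
This disturbance is continuous, $\norm{d(t)}\leq\eta\leq\dm$, and $x_\omega$ solves \eqref{eq:plant} for all $t\geq0$. Hence, \eqref{eq:generic} holds with this $\eta\geq\dm/2$.

Suppose instead that $\dm>\zeta$. Take $f\equiv0$, define the windows with $\tau\triangleq\pi\zeta/\dm$, and let $x_\omega(t)\triangleq\omega_l\zeta\sin^2(\pi(t-T/2)/\tau)u$ on $\mathcal W_l$. With $d\triangleq\dot x_\omega$, these trajectories belong to $\Sigma(\dm)$ and give $y_i\equiv0$. Changing $\omega_l$ moves the state by at least $9\varepsilon$ at the middle of $\mathcal W_l$. The averaging argument of Step 4 again gives $B^\star\geq T/(8\tau)-1$. Since $x\leq\ln(1+2x)$ on $[0,1]$, we have $\tau\leq4\ln(1+2\zeta/\dm)$.

In both cases, (F2) shows that \eqref{eq:lowerf} holds with $\dm$ in place of $\eta_0$. It therefore holds with $\max\{\eta_0,\dm\}$ in place of $\eta_0$ for every $\dm\in[0,1]$. Since
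\[
\frac\zeta{\max\{\eta_0,\dm\}}\leq\frac{36}{\norm u}\cdot\frac\varepsilon{\dm+\eta_0},
\]
another use of (F2) gives $B^\star\geq c\mathcal K-1$. By \eqref{eq:Klarge}, this is at least $c\mathcal K/2$ once $\varepsilon_0$ is small enough.
\end{proof}

Table \ref{tab:regimes} lists the three regimes of Theorem \ref{thm:minimax} without a disturbance. Over short horizons, the optimal count is linear in $T$. The average rate then falls polynomially in $T$, and finally logarithmically. By comparison, the observer of \cite{zegers} with ultimate bound $\varepsilon$ has a worst-case long-run rate of order at least $1/\varepsilon$ (Remark \ref{rem:zoh}).

\begin{table}[h]
\centering
\caption{Optimal Number of Broadcasts for $\dm=0$}\label{tab:regimes}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cc}
\hline
Horizon & Order of $B^\star$\\
\hline
$1\leq T\leq\varepsilon^{-(n-1)/2}$ & $T\varepsilon^{-1/2}$\\
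$\varepsilon^{-(n-1)/2}\leq T\leq\varepsilon^{-n}$ & $(T/\varepsilon)^{n/(n+1)}$\\
$T\geq\varepsilon^{-n}$ & $T/\ln(1+T\varepsilon^n)$\\
\hline
\end{tabular}
\end{table}

If $\dm>0$, then $\mathcal K/T\to1/\ln(1+\varepsilon/\dm)$ as $T\to\infty$. The vector field in Step 6 does not depend on $\omega$, so this order of rate is necessary even for agents that are told $f$. In the worst case and in the long run, not knowing the dynamics therefore costs only a constant factor.

\section{Conclusion}\label{sec:conclusion}
An event-triggered distributed observer was developed for bounded trajectories of unknown locally Lipschitz systems, under noise-free outputs of jointly full rank. Each event yields one training pair, chosen by discounting the prediction error, and one new block of a shared DNN. Under a gain condition, the UUB guarantee of \cite{zegers} is strengthened to an ultimate bound that vanishes with the disturbance and the threshold, for any minimum time between broadcasts. In the setting of Theorem \ref{thm:minimax}, the worst-case number of broadcasts is optimal up to a constant factor.

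The results count broadcasts of real numbers rather than bits, and the constants in Theorem \ref{thm:minimax} are not optimized in $n$, $N$, or $\kappa$. The DNN is not of bounded size, and Theorem \ref{thm:error} gives no rate of convergence. Future work could address measurement noise and quantization, pruning of the DNN, and the optimal count for smoother vector fields.

\begin{thebibliography}{99}
\bibitem{ge} X. Ge, Q.-L. Han, X.-M. Zhang, L. Ding, and F. Yang, ``Distributed event-triggered estimation over sensor networks: A survey,'' \emph{IEEE Trans. Cybern.}, vol. 50, 2020.
\bibitem{liu} Y. Liu, X. Li, and S. Li, ``Distributed observers with dynamic event-triggered communication,'' arXiv:2604.10596, 2026.
\bibitem{scheres} K. J. A. Scheres, M. Chong, R. Postoyan, and W. P. M. H. Heemels, ``Event-triggered state estimation with multiple noisy sensor nodes,'' arXiv:2108.04591, 2021.
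\bibitem{petri} E. Petri, R. Postoyan, D. Astolfi, D. Ne\v{s}i\'c, and W. P. M. H. Heemels, ``Decentralized event-triggered estimation of nonlinear systems,'' arXiv:2210.03368, 2022.
\bibitem{liberzon} D. Liberzon and S. Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{zegers} F. M. Zegers, R. Sun, G. Chowdhary, and W. E. Dixon, ``Distributed state estimation with deep neural networks for uncertain nonlinear systems under event-triggered communication,'' arXiv:2202.01842, 2022.
\bibitem{vu} T. D. Vu, M. N. Bach, P. V. Nguyen, and M. Doan, ``Distributed adaptive neural interval observers for unknown nonlinear systems,'' arXiv:2610.00802, 2026.
\bibitem{wafi} M. K. Wafi and M. Siami, ``Distributed adaptive estimation of unknown nonlinear systems without input sharing,'' arXiv:2607.16510, 2026.
\bibitem{coin} Z. Yang, X. Dai, Z. Yin, H. Zhao, Z. Li, and C. C. Chan, ``COIN-GP: Cooperative online learning in networked distributed systems with partial measurements via Gaussian process regression,'' arXiv:2609.20598, 2026.
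\bibitem{solowjow} F. Solowjow and S. Trimpe, ``Event-triggered learning,'' \emph{Automatica}, vol. 117, 2020.
\bibitem{umlauft} J. Umlauft and S. Hirche, ``Feedback linearization based on Gaussian processes with event-triggered online learning,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{dai} X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, ``Event-triggered control and online learning for networked systems under computational delays,'' arXiv:2608.29576, 2026.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.
\bibitem{milanese} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{calliess} J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, and J. Maciejowski, ``Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control,'' \emph{Automatica}, vol. 122, 2020.
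\bibitem{xie} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{assouad} P. Assouad, ``Deux remarques sur l'estimation,'' \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, vol. 296, 1983.
\bibitem{schotz} C. Sch\"otz and M. Siebel, ``Lower bounds for nonparametric estimation of ordinary differential equations,'' arXiv:2407.14993, 2024.
\end{thebibliography}

\end{document}
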